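# Learning the optimal regime in a survival context using an instrumental variable with arbitrary compliance

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable methods for optimal treatment regimes usually follow the sign of a conditional Wald ratio. This sign can be wrong when the instrument moves some patients toward treatment and others away from it. We show that, for a survival outcome, assumptions on compliance can be replaced by one on how treatment acts. Suppose that, given the covariates, one treatment postpones death by a random amount that is unconfounded given the death time under the other. Then the better treatment is the one whose instrument-weighted survival curve has the smaller total variation. The same rule is correct under the usual compliance assumptions.

For order-preserving delays and discrete covariates, we construct a tuning-free estimator from censored data with regret of order $\min\{(m/n)^{1/2},n^{-1/3}\}$, where $m$ is the unknown number of monotone pieces of the curves. This rate is minimax up to logarithmic factors. With $p$ continuous covariates and smoothness $\beta\le1$, the minimax rate is $n^{-\beta/(3\beta+p)}$, again up to logarithms. Without order preservation the regime is still identified and consistently estimable, but no uniform rate exists.

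**Keywords:** Time-to-event data, Instrumental variable, Defiers, Optimal individualized treatment regime, Minimax regret.

## 1 Introduction

A treatment regime assigns treatment as a function of covariates. For time-to-event data, it is optimal if it maximizes the probability of surviving to a chosen time $t$. When all confounders are measured, it can be estimated by maximizing a weighted Kaplan–Meier estimator (Jiang et al., 2017). When some are not, one can turn to an instrumental variable (IV). Cui and Tchetgen Tchetgen (2021b) and Qiu et al. (2021) developed this approach for uncensored outcomes, and Xia, Zhan and Zhang (2022) carried it over to censored ones.

A valid instrument is not enough by itself. Following Wang and Tchetgen Tchetgen (2018), Xia et al. assume that the additive effect of the instrument on treatment does not vary with the unmeasured confounder. Their simulations led them to suggest that other assumptions might also make the regime learnable. Han (2021) and Cui and Tchetgen Tchetgen (2021a) describe when the conditional Wald ratio has the sign of the treatment effect. Those results offer no remedy when it has the wrong sign, which can happen once there are defiers (Machado et al., 2019; Zhu, 2021). Defiers are to be expected with instruments such as physician preference (Swanson et al., 2015). The usual fallback is partial identification (Pu and Zhang, 2021).

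The closest earlier work restricts the outcome instead. Under rank similarity (Chernozhukov and Hansen, 2005), two signed distribution functions produced by the instrument are time changes of each other. Vuong and Xu (2017) use this relation to identify the counterfactual mapping without a selection equation, provided these functions are piecewise strictly monotone. The root-$n$ estimators of Feng et al. (2020) and, for censored data, Beyhum et al. (2022) require monotone selection or a full-rank condition. Han and Xu (2025) weaken rank similarity to a conditional independence assumption with positive regression dependence, and obtain bounds. Our order-preserving model is essentially theirs combined with monotone treatment response (Manski, 1997) of unknown direction. Our identification result does not need the positive dependence.

We start from a feature of the estimator of Xia et al. Its weights have both signs, so the curve it estimates need not be monotone when their assumption fails. The rises and falls record when defiers and compliers die. This leads to three contributions.

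First, we identify the optimal regime with no restriction on compliance. Postponing deaths can move signed mass beyond $t$ or make masses of opposite sign cancel. Neither can increase total variation, so the better treatment has the curve that varies less.

Second, we give one estimator that is valid under this model and under the usual compliance assumptions. It has root-$n$ regret under the usual assumptions and cube-root regret under any order-preserving delay. It need not be told which case holds.

Third, we prove that the cube root is unavoidable. Given an intention-to-treat effect of size $\omega$, about $\omega^{-2}$ patients determine the better treatment under the usual assumptions. With arbitrary compliance and order-preserving delays, $\omega^{-3}$ patients suffice and, up to logarithms, are necessary.

Section 2 presents the model and the estimator. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in Section S1.

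## 2 Methodology

Let $A\in\{0,1\}$ be the treatment, $Z\in\{0,1\}$ the instrument, $L$ the covariates and $U$ the unmeasured confounder. The potential survival times $T^*(0)$ and $T^*(1)$ are positive and finite. Their distribution functions $F_a(s|l)$ given $L=l$ are continuous, and $F_a(s|l,U)$ denotes the version that also conditions on $U$.

With survival time $T$ and censoring time $C$, put $\tilde T=\min(T,C)$ and $\Delta=I\{T\le C\}$. We observe $n$ independent copies of $(L,O)$, where $O=(Z,A,\tilde T,\Delta)$. Write $P_l$ for the law of $O$ given $L=l$.

Fix $t>0$. The gain in survival probability from treatment is $\tau(l)=F_0(t|l)-F_1(t|l)$, and $d^{opt}(l)=I\{\tau(l)\ge0\}$ is optimal among all regimes. The regret of a regime $d$ is
$$
\mathrm{Reg}(d)=P\{T^*(d^{opt}(L))>t\}-P\{T^*(d(L))>t\}=E\big[|\tau(L)|\,I\{d(L)\ne d^{opt}(L)\}\big].
$$

### 2.1 Signed curves under unmeasured confounding

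**Assumption 1** (Uninformative censoring). $C\perp T\mid Z,A,L$.

**Assumption 2** (Exclusion and latent unconfoundedness). $T=T^*(A)$, and $T^*(a)\perp(Z,A)\mid L,U$ for $a=0,1$.

**Assumption 3** (IV independence). $Z\perp U\mid L$.

**Assumption 4** (Positivity). For a constant $c\in(0,1/3]$, almost surely $P(Z=z|L)\ge c$ for both $z$, and $P(\tilde T\ge t|Z,A,L)\ge c$.

Let $\tilde\delta(L,U)=P(A=1|Z=1,L,U)-P(A=1|Z=0,L,U)$ and $\delta(L)=E\{\tilde\delta(L,U)|L\}$. Define the signed curves
$$
G_a(s|l)=P(T\le s,A=a\mid Z=a,L=l)-P(T\le s,A=a\mid Z=1-a,L=l).
$$
They are identified on $[0,t]$ by Assumptions 1 and 4. Conditioning on $U$ and using Assumptions 2 and 3 gives
$$
G_a(s|l)=E\{\tilde\delta(l,U)F_a(s|l,U)\mid L=l\}. \tag{1}
$$
Under completely independent censoring, the estimator of Xia et al. for stratum $l$ and constant regime $a$ targets $1-G_a(s|l)/\delta(l)$.

The difference $G_0(t|l)-G_1(t|l)$ is the intention-to-treat effect on survival to $t$. We denote its absolute value by $\omega(l)$.

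**Assumption 5.** For almost every $l$, at least one of the following holds conditionally on $L=l$.

(a) (Independent compliance type). $\tilde\delta(l,U)$ is almost surely constant.

(b) (Constant signs). Neither $\tilde\delta(l,U)$ nor $F_0(t|l,U)-F_1(t|l,U)$ changes sign.

(c) (Unconfounded delay). There are a treatment $b$ and a sub-probability kernel $\mathcal K$ on $[0,t]$, neither depending on $U$, such that with $w=1-b$,
$$
F_b(s|l,U)=\int_0^t\mathcal K(u,[0,s])\,dF_w(u|l,U),\qquad 0\le s\le t. \tag{2}
$$

**Assumption 5\*.** Assumption 5 holds, and in case (c) the delay is *order preserving*: $u\mapsto\mathcal K(u,[0,s])$ is nonincreasing for every $s$.

The case that holds, the treatment $b$ and the kernel $\mathcal K$ are unknown and may vary with $l$. Case (a) is the assumption of Xia et al., and case (b) is that of Han (2021).

Case (c) places no restriction on compliance. It holds if $T^*(b)\ge T^*(w)$ and $T^*(b)\perp U\mid T^*(w),L$. Order preservation then means that patients who would die later under $w$ also die stochastically later under $b$. Examples are an independent random gain in lifetime, or a gain received by only a random fraction of patients.

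Rank similarity says that the ranks $R_a=F_a(T^*(a)|L)$, $a=0,1$, have the same law given $(L,U)$. It implies Assumption 5\*, with $b=d^{opt}(l)$ and $\mathcal K(u,[0,s])=I\{F_w(u|l)\le F_b(s|l)\}$. Thus Assumption 5\* covers transformation models, multiplicative frailty models and rank-preserving failure time models (Robins and Tsiatis, 1991).

### 2.2 Estimator of the optimal regime

For a right-continuous function $G$ of bounded variation, let
$$
V_k(G;s)=\sup\Big\{\sum_{i=1}^k|G(v_i)-G(u_i)|:\ 0\le u_1\le v_1\le\dots\le u_k\le v_k\le s\Big\},
$$
with $V_0=0$. Write $V_k(G)=V_k(G;t)$. Each $V_k$ is a seminorm, and $V_k(G)$ increases to the total variation $V(G)$ on $[0,t]$. Norms based on unions of $k$ intervals are familiar in density estimation (Devroye and Lugosi, 2001).

Partition the covariate space into $J$ cells. For discrete covariates, the cells are the strata. Within a cell, let $\hat\pi_{za}$ be the proportion of patients with $(Z,A)=(z,a)$, and let $\hat S_{za}$ be their ordinary Kaplan–Meier curve. With $0/0=0$, set
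$$
\hat M_{za}=\hat\pi_{za}(1-\hat S_{za}),\qquad \hat f_z=\hat\pi_{z0}+\hat\pi_{z1},\qquad
\hat G_a=\frac{\hat M_{aa}}{\hat f_a}-\frac{\hat M_{1-a,a}}{\hat f_{1-a}}.
$$
An empty cell is given one arbitrary fixed observation. For an integer $k_0\ge1$, the estimated regime on the cell is
$$
\hat d=I\{\hat D_{\hat k}\ge0\},\qquad \hat D_k=V_k(\hat G_0)-V_k(\hat G_1),\qquad \hat k\in\arg\max_{k\ge k_0}\frac{|\hat D_k|}{\sqrt k}. \tag{3}
$$
The default is $k_0=1$. For discrete covariates the rule then has no tuning parameter.

### 2.3 Computational aspect

Let $g_0,\dots,g_N$ be the successive values of the step function $\hat G_a$, and let $v_k(j)$ be its $V_k$ up to the $j$th jump. Then
$$
v_k(j)=\max\Big[v_k(j-1),\ \max_{i<j}\{v_{k-1}(i)+|g_j-g_i|\}\Big].
$$
The inner maximum follows from the running maxima of $v_{k-1}(i)\pm g_i$. Since $V_k(\hat G_a)$ is constant for $k\ge n$, the rule (3) can be computed exactly in $O(n^2)$ operations.

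## 3 Identification and asymptotic properties

We omit $l$ when it is fixed. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $c$, and also on $(\beta,p)$ for continuous covariates.

**Theorem 3.1** *Under Assumptions 1–5, fix $l$ with $\tau(l)\neq0$, and let $b=d^{opt}(l)$ and $w=1-b$.*

*(1) We have $V(G_w)\ge V(G_b)+\omega$. Hence*
$$
d^{opt}(l)=I\{V(G_1)<V(G_0)\}
$$
*whenever the two variations differ, and in particular whenever $\omega(l)>0$.*

*(2) Under Assumption 5\*, $V_k(G_w)\ge\max\{V_k(G_b),\,V_{k-1}(G_b)+\omega\}$ for every $k\ge1$.*

No follow-up beyond $t$ is needed, and $\delta(l)$ may be zero. The theorem is consistent with the necessary and sufficient condition of Cui and Tchetgen Tchetgen (2021a), which concerns identification through the Wald ratio.

To state rates, consider the following conditions.

**Condition 1.** $\omega(L)\ge\kappa|\tau(L)|$ almost surely, where $0<\kappa\le1/2$.

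**Condition 2.** For almost every $l$, each $G_a(\cdot|l)$ has at most $m$ monotone pieces on $[0,t]$. The value $m=\infty$ means no restriction.

Condition 1 measures instrument strength without specifying its direction. Under Assumption 5(a) it follows from $|\delta(L)|\ge\kappa$. Under 5(a) or 5(b), Condition 2 holds with $m=1$.

Let $\mathcal P(J,m,\kappa)$ be the class of models satisfying Assumptions 1–4 and 5\* and Conditions 1–2, in which $L$ takes at most $J\le n$ values. Put $\nu=n/J$.

**Theorem 3.2** *The rule (3) with $k_0=1$ satisfies, for all $m$ and $\kappa$,*
$$
\sup_{\mathcal P(J,m,\kappa)}E\,\mathrm{Reg}(\hat d)\lesssim\frac1\kappa\min\Big\{\sqrt{\frac m\nu},\ \nu^{-1/3}\Big\}.
$$
*Given that stratum $l$ has $n_l$ observations, the probability of choosing a strictly worse treatment there is at most*
$$
c_1\exp\big[-n_l\,\omega(l)^2\max\{\omega(l),1/m\}/c_1\big],
$$
*where $c_1$ depends only on $c$. This second bound does not use Condition 1.*

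The exponent comes from a trade-off. We can estimate $V_k$ with error $\sqrt{k/\nu}$, while passing from $V_{k-1}$ to $V_k$ in Theorem 3.1(2) costs at most $1/k$. The next theorem shows that no method avoids this trade-off.

**Theorem 3.3** *For $5\le m\le\infty$, every estimated regime $\tilde d$ satisfies*
$$
\sup_{\mathcal P(J,m,\kappa)}E\,\mathrm{Reg}(\tilde d)\gtrsim\min\Big\{1,\ \frac1\kappa\sqrt{\frac{m}{\nu\log^3m}},\ \frac{\nu^{-1/3}}{\kappa\log(e\nu)}\Big\},
$$
*where the middle term is omitted if $m=\infty$. The bound holds even with no censoring, a randomized instrument, $\delta(L)=1/6$ and $R_0=R_1$.*

In the models used for this bound, the intention-to-treat effect is known exactly. All patients whose survival to $t$ depends on treatment share the same $\tilde\delta$, equal to $\kappa$ or $-\kappa$. The whole difficulty is to learn which. Taking $J=p+1$ affinely independent covariate values shows that the bound also applies when the optimal regime is known to be linear.

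For continuous covariates, fix $0<\beta\le1$. Let $\mathcal H(\beta,p,\kappa)$ consist of the models satisfying Assumptions 1–4 and 5\* and Condition 1, with $L\in[0,1]^p$ and $\|P_l-P_{l'}\|_{TV}\le\|l-l'\|_\infty^\beta$ on the support of $L$.

**Theorem 3.4** *For $n\ge2$,*
$$
\min\Big\{1,\frac{n^{-\beta/(3\beta+p)}}{\kappa\log^2n}\Big\}\lesssim\inf_{\tilde d}\sup_{\mathcal H(\beta,p,\kappa)}E\,\mathrm{Reg}(\tilde d)\lesssim\frac{n^{-\beta/(3\beta+p)}}{\kappa}.
$$
*The upper bound is attained by (3) with cubes of side $h=1/\lfloor n^{1/(3\beta+p)}\rfloor$ and $k_0=\lceil(nh^p)^{1/3}\rceil$.*

Under 5(a) or 5(b), the same proof gives the familiar upper bound $n^{-\beta/(2\beta+p)}/\kappa$, using $k_0=1$ and $h\asymp n^{-1/(2\beta+p)}$. Arbitrary compliance therefore changes the exponent in every dimension.

Order preservation is not needed for consistency, but it cannot be dropped from the uniform results.

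**Theorem 3.5** *Consider models satisfying Assumptions 1–5 and Condition 1, with $L$ taking finitely many values.*

*(1) If $k_0\to\infty$ and $k_0/n\to0$, then $E\,\mathrm{Reg}(\hat d)\to0$ in each such model.*

*(2) For $\kappa=1/6$ and every $n$, the minimax regret over these models is at least $1/18$, even without covariates or censoring.*

Under rank similarity we can also estimate the potential survival function. Consider one stratum with $n$ observations. Let $\hat M_a=\hat M_{0a}+\hat M_{1a}$ and define
$$
\hat F_a(s)=\hat M_a(s)+\hat M_{1-a}(\hat u),\qquad
\hat u\in\arg\min_{0\le u\le t}\ \max_{k\ge1}\frac{|V_k(\hat G_a;s)-V_k(\hat G_{1-a};u)|}{\sqrt k}.
$$
Let $H(x)=E[\tilde\delta(U)I\{R_0\le x\}]$. Let $\rho(x,x')$ be the maximum minus the minimum of $H$ between $x$ and $x'$.

**Theorem 3.6** *Under Assumptions 1–4, rank similarity and Condition 2,*
$$
E\sup\rho\{\hat F_a(s),F_a(s)\}\lesssim\min\{\sqrt{m/n},\ n^{-1/3}\},
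$$
*where the supremum is over all $a$ and $s\le t$ with $F_a(s)\le F_{1-a}(t)$.*

This range includes the whole curve of the better treatment on $[0,t]$. If $H$ is not constant on any interval, compactness turns convergence in $\rho$ into ordinary uniform consistency. No full-rank condition or piecewise monotonicity is required.

## 4 Examples

Both examples are population calculations.

**Example 4.1** In the simulations of Xia et al., an increasing transform of $T$ equals $-0.5L_1+A(L_1-L_2)+\gamma U+\varepsilon$, and treatment follows a logistic model. Their $\tilde\delta(L,U)$ varies with $U$ but is always positive, so Assumption 5(b) holds for every law of $U$. This is consistent with the stability they observed.

Their outcome model also satisfies rank similarity. Theorem 3.1 therefore continues to apply if the logistic model is replaced by any other treatment mechanism compatible with Assumptions 1–4.

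**Example 4.2** Suppose 10% of patients are frail, with untreated hazard $1$ and $\tilde\delta=-0.5$. The rest have untreated hazard $0.01$ and $\tilde\delta=0.8$. Treatment halves every hazard. The instrument is strong, with $\delta=0.67$, and
$$
G_0(s)=0.72(1-e^{-0.01s})-0.05(1-e^{-s}),\qquad G_1(s)=G_0(s/2).
$$

| $t$ | $G_0(t)$ | $G_1(t)$ | $V(G_0)$ | $V(G_1)$ |
|---|---|---|---|---|
| 1 | −0.0244 | −0.0161 | 0.0244 | 0.0161 |
| 3 | −0.0262 | −0.0281 | 0.0317 | 0.0281 |

At $t=1$ the true gain is $0.028$ and the Wald ratio is $-0.012$. A Wald-based regime thus withholds a treatment that helps every type of patient. Comparing the absolute endpoints $|G_a(t)|$ repairs this case but fails at $t=3$. Comparing total variations is correct at both times.

## 5 Discussion

The shape of an instrument-weighted survival curve carries causal information that its endpoint does not. Using that shape, the optimal regime can be learned with arbitrary compliance, and the root-$n$ rate is retained when compliance is well behaved.

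Assumption 5(c) is substantive. It limits selection on the benefit from treatment to what is explained by the covariates and by survival under the worse treatment. Assumption 5 as a whole is refutable, since it implies $|V(G_0)-V(G_1)|\ge\omega$.

Our bounds determine the minimax exponents but not the logarithmic factors. For discrete covariates and $m=\infty$, the gap is one factor of $\log(e\nu)$. We have not treated smoothness $\beta>1$, more than two treatments or confounded censoring, and we have not studied finite-sample performance numerically.

## S1 Proofs of the results

**Proof of Theorem 3.1:** In cases (a) and (b), equation (1) shows that $G_a$ is monotone. Hence $V_k(G_a)=E\{|\tilde\delta(U)|F_a(t|U)\}$ for every $k\ge1$. In both cases $V_k(G_w)-V_k(G_b)=\omega$, which proves both parts.

In case (c), equation (2) gives $F_b(t)\le F_w(t)$, so the $b$ of the assumption is $d^{opt}(l)$. Let $\mu_a$ be the signed measure $dG_a$ on $[0,t]$. By (1), (2) and Fubini's theorem, $\mu_b=\int\mathcal K(u,\cdot)\,\mu_w(du)$. With $\alpha(u)=\mathcal K(u,[0,t])\in[0,1]$,
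$$
V(G_b)\le\int\alpha\,d|\mu_w|,\qquad \omega=\Big|\int(1-\alpha)\,d\mu_w\Big|\le\int(1-\alpha)\,d|\mu_w|.
$$
Adding these inequalities proves part (1).

Now suppose $\mathcal K$ is order preserving. For $0<x<1$ put
$$
\psi_x(s)=\sup\{u\in[0,t]:\mathcal K(u,[0,s])>x\},\qquad\sup\emptyset=0.
$$
The set in braces is an initial interval, and $\psi_x$ is nondecreasing in $s$. Since $\mu_w$ has no atoms, $G_b(s)=\int_0^1G_w(\psi_x(s))\,dx$. An ordered list of endpoints remains ordered under $\psi_x$, so
$$
V_k(G_b)\le\int_0^1V_k\{G_w;\psi_x(t)\}\,dx\le V_k(G_w).
$$
Using $[\psi_x(t),t]$ as one additional interval gives
$$
V_{k-1}(G_b)+\omega\le\int_0^1\big[V_{k-1}\{G_w;\psi_x(t)\}+|G_w(t)-G_w(\psi_x(t))|\big]dx\le V_k(G_w).\qquad\square
$$

**Proof of Theorem 3.2:** We first establish two lemmas. For laws $Q$ and $P$ of $O$, let $\|Q-P\|_k$ be the largest absolute difference in probability over events
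$$
\{(Z,A,\Delta)\in\mathcal X,\ \tilde T\in\mathcal I\},
$$
where $\mathcal X\subseteq\{0,1\}^3$ and $\mathcal I$ is a union of at most $k$ intervals.

**Lemma S1** *Let $\hat P$ be the empirical law of $n$ independent draws from $P$, and let $\Xi=\sup_{k\ge1}k^{-1/2}\|\hat P-P\|_k$. Then $P(\sqrt n\,\Xi\ge x)\lesssim e^{-x^2}$ for $x\ge0$. In particular, $E\,\Xi\lesssim n^{-1/2}$.*

*Proof.* For each of the $2^8$ choices of $\mathcal X$, the events form a class of VC dimension at most $2k$. The expected uniform deviation over a class of VC dimension $v$ is at most a universal multiple of $\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). Hence $E\|\hat P-P\|_k\le c_2\sqrt{k/n}$ for a universal $c_2$.

The bounded differences inequality gives
$$
P\{\|\hat P-P\|_k\ge(c_2+x)\sqrt{k/n}\}\le e^{-2kx^2}.
$$
For $x\ge1$ the sum over $k$ is at most $2e^{-2x^2}$. Since $2x^2\ge(c_2+x)^2-2c_2^2$, the claim follows. $\square$

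**Lemma S2** *Let $M_{za}(s)=P(T\le s,Z=z,A=a|L=l)$. Compute $\hat M_{za}$ and $\hat G_a$ from any data set, with empirical law $Q$. Under Assumptions 1 and 4,*
$$
V_k(\hat M_{za}-M_{za})+V_k(\hat G_a-G_a)\lesssim\|Q-P_l\|_k\qquad\text{for all }k\ge1.
$$

*Proof.* A nondecreasing function $\gamma$ with values in $[0,\bar\gamma]$ equals $\int_0^{\bar\gamma}I\{\gamma>y\}dy$, and each set $\{\gamma>y\}$ is an interval. Therefore
$$
V_k\Big(\int_0^\cdot\gamma\,dG\Big)\le\bar\gamma\,V_k(G). \tag{S1}
$$

Fix $(z,a)$ and drop these subscripts. Put $\epsilon=\|Q-P_l\|_k$ and $\pi=P_l(Z=z,A=a)$. If $\pi\le2\epsilon/c$, then $V_k(\hat M-M)\le\hat\pi+\pi\lesssim\epsilon$. So assume $\pi>2\epsilon/c$, and define
$$
N(s)=P_l(Z=z,A=a,\tilde T\le s,\Delta=1),\qquad Y(s)=P_l(Z=z,A=a,\tilde T\ge s).
$$
Let $d\Lambda=dN/Y$ and $W=\pi-M$, and use hats for the versions under $Q$. Then $dW=-W_-\,d\Lambda$ and $d\hat W=-\hat W_-\,d\hat\Lambda$.

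We have $\hat Y(t)\ge c\pi/2$ and $\hat\pi\le3\pi/2$, so $\hat\Lambda(t)\le3/c$. Also,
$$
\gamma(s)=W(s-)/Y(s)=1/P(C\ge s|Z=z,A=a,L=l)
$$
is nondecreasing and at most $1/c$ on $[0,t]$. Define $\zeta$ by $\zeta(0)=0$ and
$$
d\zeta=W_-(d\hat\Lambda-d\Lambda)=\gamma\{d(\hat N-N)+(Y-\hat Y)\,d\hat\Lambda\}.
$$
Separating positive and negative increments shows that $V_k(\hat N-N)\le2\epsilon$. Since $|Y-\hat Y|\le\epsilon$, (S1) gives $V_k(\zeta)\lesssim\epsilon$.

The difference $X=\hat W-W$ solves $dX=-X_-\,d\hat\Lambda-d\zeta$. By Duhamel's formula (Gill and Johansen, 1990),
$$
X(s)=X(0)\prod_{(0,s]}(1-d\hat\Lambda)-\int_{(0,s]}\prod_{(u,s]}(1-d\hat\Lambda)\,d\zeta(u).
$$
The integrand is nondecreasing in $u$ and lies in $[0,1]$. Thus (S1) gives $\sup_{s\le t}|X(s)|\le\epsilon+V_1(\zeta)\lesssim\epsilon$. It follows that
$$
V_k(\hat M-M)=V_k(X)\le\hat\Lambda(t)\sup_{s\le t}|X(s)|+V_k(\zeta)\lesssim\epsilon.
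$$

Finally, with $f=P_l(Z=z)\ge c$,
$$
\frac{\hat M}{\hat f}-\frac Mf=\frac{\hat M-M}{f}+\frac{\hat M}{\hat f}\cdot\frac{f-\hat f}{f}.
$$
Since $V(\hat M/\hat f)\le1$ and $|f-\hat f|\le\epsilon$, the bound for $\hat G_a$ follows. $\square$

We now prove a bound for a general partition and a general $k_0$. By (1), $V(G_a)\le1$. Deleting the smallest of $k$ increments shows that $V_k(G_a)-V_{k-1}(G_a)\le1/k$. Under Condition 2 this difference is zero for $k>m$. Writing $\iota_k=I\{k\le m\}/k$, we have
$$
V_k(G_a)-V_{k-1}(G_a)\le\iota_k. \tag{S2}
$$

Let $\bar P_j$ be the law of $O$ given that $L$ lies in cell $j$. Let $\Xi_j$ be the statistic of Lemma S1 for the observations in that cell. Fix $l$ in cell $j$ and put $D_k=V_k(G_0)-V_k(G_1)$. By Lemma S2,
$$
\Gamma:=\sup_{k\ge k_0}\frac{|\hat D_k-D_k|}{\sqrt k}\lesssim\Xi_j+\frac{\|\bar P_j-P_l\|_{TV}}{\sqrt{k_0}}.
$$

Suppose $\tau(l)>0$, the other sign being symmetric. By Theorem 3.1(2) and (S2), $D_k\ge\max\{0,\omega-\iota_k\}$. If the rule errs, then $\hat D_{\hat k}\le0\le D_{\hat k}$, so $|\hat D_{\hat k}|/\sqrt{\hat k}\le\Gamma$. By the definition of $\hat k$, the same inequality holds for every $k\ge k_0$. An error therefore implies
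$$
\omega(l)-\iota_k\le D_k\le2\sqrt k\,\Gamma\qquad\text{for all }k\ge k_0. \tag{S3}
$$

If cell $j$ has probability $p_j>0$ and count $n_j$, then $E(n_j+1)^{-1}\le1/(np_j)$. Lemma S1 and the Cauchy–Schwarz inequality give $\sum_jp_jE\,\Xi_j\lesssim\sqrt{J/n}$. Integrating (S3) over $l$ and using Condition 1, we obtain for every $k\ge k_0$
$$
\kappa\,E\,\mathrm{Reg}(\hat d)\lesssim\iota_k+\sqrt{kJ/n}+\sqrt{k/k_0}\;E\|\bar P_{j(L)}-P_L\|_{TV}, \tag{S4}
$$
where $j(L)$ is the cell containing $L$.

For discrete covariates the last term is zero. The choices $k=\lceil\nu^{1/3}\rceil$ and, if $m<\infty$, $k=m+1$ give the regret bound.

For the tail bound, assume $\omega>0$ and take $k=\lceil2/\omega\rceil$ or $k=m+1$ in (S3). An error then forces $\Xi_j\gtrsim\max\{\omega^{3/2},\omega/\sqrt m\}$, and Lemma S1 completes the proof. $\square$

**Proof of Theorem 3.3:** Rescale time so that $t=1$. We build two sawtooth curves whose teeth grow so slowly that the data cannot reveal which tooth of one corresponds to which tooth of the other. The use of priors with matching moments follows Lepski et al. (1999) and Cai and Low (2011). Here the priors must also fix the height of every tooth exactly.

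**Lemma S3** *Let $g_0,g_1:[0,3]\to[-1/2,1/2]$ be step functions. Let $\phi$ be a piecewise affine bijection of $[0,3]$, ignoring finitely many points, such that $\int_{\phi(I)}g_1=\int_Ig_0$ for all Borel sets $I$. Let $A$ be a fair coin, let $T$ be independently uniform on $[0,3]$, let $C=\infty$, and set*
$$
P(Z=A\mid A=a,T=s)=\{1+g_a(s)\}/2.
$$
*This observed law arises from a model satisfying Assumptions 1–4 with $T^*(1)=\phi(T^*(0))$. In that model, writing $|\cdot|$ for length,*
$$
G_a(s)=\frac13\int_0^sg_a,\qquad \tau=\frac{|\phi([0,1])|-|\phi^{-1}([0,1])|}{6}.
$$

*Proof.* The two functions have equal integrals, so $P(Z=1)=1/2$. The formula for $G_a$ follows by Bayes' rule.

Define $(T^*(0),T^*(1))$ as $(T,\phi(T))$ if $A=0$ and as $(\phi^{-1}(T),T)$ if $A=1$. Put $U=T^*(0)$. Both potential outcomes are functions of $U$, so Assumption 2 holds. Assumption 3 holds because
$$
P(U\in I|Z=1)-P(U\in I|Z=0)=\frac13\int_{\phi(I)}g_1-\frac13\int_Ig_0=0.
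$$
Given $(Z,A)$, the density of $T$ is proportional to a function with values in $[1/2,3/2]$. Hence $P(T\ge1|Z,A)\ge2/5$, and Assumption 4 holds. Finally, $F_0(1)=\{1+|\phi([0,1])|\}/6$ and $F_1(1)=\{1+|\phi^{-1}([0,1])|\}/6$. $\square$

*Step 1: parameters.* Let $K\ge1$ be an integer and $r=\lceil\log(10K)\rceil$. Choose $y>0$ with
$$
y\le\min\Big\{\frac\kappa4,\ \frac1{20K},\ \frac1{224}\sqrt{\frac{K}{\nu r^3}}\Big\}. \tag{S5}
$$
Put $\sigma=y/(10r^2+K)$ and $x_j=\sigma(10r^2+j)$, so that $x_K=y$. Put $v=y/\kappa\le1/4$ and $\ell=(1-2v)/K\in[1/(2K),1/K]$. Then
$$
Kx_0\le10r^2y,\qquad \nu Kx_0^2\le r/500. \tag{S6}
$$

*Step 2: a tooth whose height is a parity.* Let $q(u)=u(2u-1)$, $1\le j\le K$ and $B\in\{0,\dots,2r\}$. On an interval of length $\ell$, place $r+1$ equally spaced knots spanning the middle third. Tooth $j$ is the piecewise linear function that vanishes at both ends of the interval and takes the values
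$$
x_j-\sigma q(2i-B),\qquad i=0,\dots,r,
$$
at the knots.

These values are positive, since $0\le q(2i-B)\le10r^2$. Their successive differences $-\sigma\{8(2i-B)+6\}$ are nonzero and decreasing in $i$. So the tooth strictly rises and then strictly falls. The minimum of $q(2i-B)$ over $i$ is $0$ for even $B$ and $1$ for odd $B$. The height is therefore exactly $x_j$ for even $B$ and exactly $x_{j-1}$ for odd $B$.

The absolute slope is at most $3y/\ell$ on the outer thirds and $48r^2\sigma/\ell$ on the middle third. Both are at most $10Ky\le1/2$. At each point the slope is a polynomial of degree at most two in $B$. Changing $B$ changes it by at most $48r^2\sigma/\ell\le\eta$, where $\eta=10Kx_0$.

*Step 3: the curves.* For $\theta\in\{0,1\}$, define a pair of piecewise linear curves of type $\theta$ on $[0,1]$.

- Curve 1 has teeth $1,\dots,K$ in succession on $[0,1-2v]$. Their variables $B$ are independent Binomial$(2r,1/2)$, conditioned to be odd if $\theta=0$ and even if $\theta=1$. The curve then passes through $(1-v,y)$ and $(1,0)$.
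- Curve 0 starts at $(0,0)$. If $\theta=0$, it passes through $(1/6,x_0)$, $(1/3,0)$ and $(1/2,x_0)$. If $\theta=1$, it goes straight to $(1/2,x_0)$. In both cases it then takes the values $x_1,0,x_2,0,\dots,x_K,0$ in $2K$ equal time steps ending at $1-v$, and finally rises to $(1,y)$.

Under hypothesis $\theta$, use a pair of type $\theta$ on $[0,1]$. On $[1,2]$, use an independent pair of type $1-\theta$ reflected about time 1. On $[2,3]$, let both curves equal $(s-2)/2$. Let $g_a$ be the slope of curve $a$. All slopes are nonzero, and $|g_a|\le1/2$ by Step 2 and (S5).

When $\theta=0$, all troughs are at zero and both curves have the peak sequence
$$
x_0,\dots,x_{K-1},\ y,\ y,\ y,\ x_{K-1},\dots,x_1.
$$
Matching equal heights on corresponding monotone pieces gives an increasing $\phi$ as in Lemma S3. The middle peak of height $y$ occurs at time $1$ on curve 0 and at time $1+v$ on curve 1. The troughs before it occur at times $1-v$ and $1$. Thus $\phi(1)=1+v$ and $\phi(1-v)=1$, which gives $\tau=v/3$. When $\theta=1$, reflection gives $\tau=-v/3$.

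In both cases $R_0=R_1$, $\delta=1/6$ and $\omega=y/3=\kappa|\tau|$. Each curve has at most $2K+3$ monotone pieces on $[0,1]$.

*Step 4: the hypotheses are hard to distinguish.* Let $L$ be uniform on $J$ strata. Independently in each stratum, draw a fair $\theta$ and then the curves. The law of the design $\{(L_i,A_i,T_i)\}_{i\le n}$ does not depend on these draws, so we condition on it. Put $\xi_i=2I\{Z_i=A_i\}-1$.

Fix a stratum. Other strata carry no information about its $\theta$. Given $\theta$, its $\xi_i$ split into independent blocks:

- one block for each of the $2K$ random teeth;
- one block for $A_i=0$ and $T_i\in[0,1/2]\cup[3/2,2]$;
- a remainder whose law does not depend on $\theta$.

Consider a tooth containing $N$ observations, and let $s_i(B)$ be its slope at $T_i$. Relative to $B=0$, the likelihood ratio is
$$
\prod_{i=1}^N\{1+u_i(B)\chi_i\},\qquad u_i(B)=s_i(B)-s_i(0),\qquad \chi_i=\frac{\xi_i}{1+\xi_is_i(0)}.
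$$
Under $B=0$, the $\chi_i$ are independent with mean zero and variance at most $4/3$.

We have $\sum_b(-1)^b\binom{2r}{b}Q(b)=0$ for every polynomial $Q$ of degree less than $2r$. So $\prod_{i\in S}u_i(B)$ has the same mean under the even and odd priors whenever $|S|<r$. For larger $S$, the two means differ by at most $2\eta^{|S|}$.

Expand the likelihood ratio in the orthogonal variables $\prod_{i\in S}\chi_i$. By the Cauchy–Schwarz inequality, the total variation distance between the two mixtures satisfies
$$
\mathrm{TV}^2\le\sum_{k\ge r}\binom Nk(4\eta^2/3)^k.
$$
The count $N$ is binomial with mean at most $\nu/(6K)$, so $E\binom Nk\le\{\nu/(6K)\}^k/k!$. By (S6),
$$
\lambda:=\frac{4\eta^2}{3}\cdot\frac{\nu}{6K}=\frac{200}{9}\nu Kx_0^2\le e^{-3}r.
$$
Using $k!\ge(k/e)^k$, we get $E\,\mathrm{TV}^2\le\sum_{k\ge r}\lambda^k/k!\le\sum_{k\ge r}e^{-2k}$. Hence $E\,\mathrm{TV}\le1.1e^{-r}\le0.11/K$. The $2K$ teeth together contribute at most $0.22$.

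The block with $A_i=0$ has expected size $\nu/6$, and its slopes under the two hypotheses differ by at most $8x_0$. Bound the Kullback–Leibler divergence of each observation by its chi-square divergence. Since $r\le3K$, the expected divergence of the block is at most
$$
\frac\nu6\cdot\frac43(8x_0)^2\le\frac{15r}{500K}\le0.09.
$$
By Pinsker's and Jensen's inequalities, this block contributes at most $0.22$.

Total variation distance is subadditive over independent blocks, so its expectation is less than $1/2$. Every rule therefore errs in each stratum with Bayes probability at least $1/4$. Since $|\tau|=y/(3\kappa)$, its Bayes regret is at least
$$
y/(12\kappa). \tag{S7}
$$

*Step 5: choice of $K$.* Let $K^*=\lceil\nu^{1/3}\log(e\nu)\rceil$ and $K=\min\{K^*,\lfloor(m-3)/2\rfloor\}$, and take equality in (S5). All the models constructed lie in $\mathcal P(J,m,\kappa)$.

The second term in (S5) is $\gtrsim\nu^{-1/3}/\log(e\nu)$. If $K=K^*$, then $r\lesssim\log(e\nu)$ and the third term has the same lower bound. Otherwise $K\ge m/6$ and $r\lesssim\log m$, so the third term is $\gtrsim\{m/(\nu\log^3m)\}^{1/2}$. The theorem follows from (S7). $\square$

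**Proof of Theorem 3.4:** Let $J=h^{-p}$ and $\nu=n/J$, so that $\nu^{-1/3}\asymp h^\beta\asymp n^{-\beta/(3\beta+p)}$. Each $\bar P_j$ is a mixture of the laws $P_l$ in its cube, so $\|\bar P_{j(L)}-P_L\|_{TV}\le h^\beta$. Taking $k=k_0$ in (S4) gives the upper bound.

For the lower bound, let $L$ be uniform on the union of $J$ cubes of side $h/2$, concentric with the cells. Use these cubes as the strata in the preceding proof, with $K=\lceil\nu^{1/3}\rceil$.

In any two of the laws constructed there, the functions $g_a$ differ by at most $\eta$. By (S6), the two laws are within total variation distance $\eta/2\le50r^2y$. Distinct cubes are at least $h/2$ apart, so the Hölder condition holds if $50r^2y\le(h/2)^\beta$.

Since $r\lesssim\log n$, this inequality and (S5) both hold for
$$
y=\min\{\kappa/4,\ c_3n^{-\beta/(3\beta+p)}/\log^2n\}
$$
with $c_3=c_3(\beta,p)$ small enough. The lower bound follows from (S7). $\square$

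**Proof of Theorem 3.5:** For part (1), fix a stratum with $\tau>0$, the other sign being symmetric. By Theorem 3.1(1), $\lim_kD_k\ge\omega>0$. So for large $n$ we have $D_k\ge\omega/2$ for all $k\ge k_0$. The argument leading to (S3) shows that an error implies $\omega/2\le2\sqrt{k_0}\,\Gamma$. The right side is $O_p(\sqrt{k_0/n})$, so the error probability tends to zero.

For part (2), use Lemma S3. Divide $[0,2]$ into consecutive intervals $I_1,\dots,I_6$ of length $1/3$. In the null model, set $g_0=1/4$ on $I_3$, $g_1=1/4$ on $I_4$, and $g_0=g_1=1/2$ on $[2,3]$. Both functions vanish elsewhere. The piecewise linear $\phi$ through $(0,0)$, $(2/3,1)$, $(1,4/3)$, $(2,2)$ and $(3,3)$ satisfies the lemma. It is increasing, and it gives $\tau=1/9$ and $\omega=1/36$.

For the alternatives, divide each of $I_2$ and $I_5$ into $2N$ equal pieces. Independently for $j=2,5$, let $I_j^+$ be the union of a uniformly chosen half of the pieces, and let $I_j^-$ be the rest. Modify the null model by setting $g_1=\pm1/2$ on $I_2^\pm$ and $g_0=\pm1/2$ on $I_5^\pm$.

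Let $\phi^{-1}$ be the identity on $[2,3]$, and let it map
$$
I_1\to I_1\cup I_2,\quad I_2^+\to I_3,\quad I_2^-\to I_5^-,\quad I_3\to I_4,\quad I_4\to I_5^+,\quad I_5\cup I_6\to I_6,
$$
each by the increasing piecewise affine map with constant slope. This carries $g_1\,ds$ to $g_0\,ds$ and satisfies $\phi^{-1}(s)\ge s$. So $T^*(0)$ is a function of $T^*(1)$ and is at least as large, and Assumption 5(c) holds with $b=0$. Lemma S3 gives $\tau=(1/2-3/2)/6=-1/6$ and $\omega=1/36$. Condition 1 thus holds with $\kappa=1/6$ in all these models.

Fix $n$ and let $N\to\infty$. The probability that two observations fall in the same small piece tends to zero. The signs of any $n$ distinct pieces converge to independent fair signs. Hence the law of the sample, averaged over the alternatives, converges in total variation to the null law. For any rule, the sum of the two error probabilities tends to one. Its worst-case regret is therefore at least $\tfrac12\cdot\tfrac19$. $\square$

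**Proof of Theorem 3.6:** Rank similarity and (1) give $G_a=H\circ F_a$. Since $F_a$ is continuous and starts at zero, $V_k(G_a;s)=V_k\{H;F_a(s)\}$.

Fix $(a,s)$ in the stated range. Put $x=F_a(s)$ and $x'=F_{1-a}(\hat u)$, and choose $u^*\le t$ with $F_{1-a}(u^*)=x$. The population criterion is zero at $u^*$. By Lemma S2, the sample and population criteria differ by $\lesssim\Xi$, uniformly in $(a,s,u)$. Thus
$$
|V_k(H;x)-V_k(H;x')|\lesssim\sqrt k\,\Xi\qquad\text{for every }k.
$$
Adding one interval between $x$ and $x'$ shows that $V_k(H;x\vee x')\ge V_{k-1}(H;x\wedge x')+\rho(x,x')$. The argument for (S2) then gives $\rho(x,x')\lesssim\iota_k+\sqrt k\,\Xi$.

Let $M_a(s)=P(T\le s,A=a)=E\{P(A=a|U)F_a(s|U)\}$. Rank similarity gives $F_a(s|U)=F_{1-a}(u^*|U)$ almost surely, so $x=M_a(s)+M_{1-a}(u^*)$. Since $0\le dM_{1-a}\le dF_{1-a}$, the number $\tilde x=M_a(s)+M_{1-a}(\hat u)$ lies between $x$ and $x'$.

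By Lemma S2, $|\hat F_a(s)-\tilde x|\lesssim\Xi$. The function $H$ is 1-Lipschitz, because $|\tilde\delta|\le1$ and $R_0$ is uniform. Therefore
$$
\rho\{\hat F_a(s),F_a(s)\}\le\rho(x,x')+|\hat F_a(s)-\tilde x|\lesssim\iota_k+\sqrt k\,\Xi,
$$
uniformly in $(a,s)$. Take expectations using Lemma S1, with $k=\lceil n^{1/3}\rceil$ or $k=m+1$. $\square$
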